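\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round,authoryear]{natbib}
\usepackage{microtype}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\kl}{kl}

\title{Approximate Welfare Decentralization\\ under Entry with Few Bids}
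\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how complicated an entrant must be in order to push a quasilinear
economy with $n$ indivisible goods and monotone valuations far from
competitive equilibrium. Distance from equilibrium is the least total regret
attainable with item prices, and the exposure of an economy is the largest
distance that one entrant can force. In every economy, an entrant with two
exclusive-or package bids can force half of the exposure. No fixed number of
bids guarantees a larger constant share for all $n$. With $k\ge2$ bids, the
share guaranteed in all economies with $n\ge2$ goods is $1/(1+D(\ln n/k))$, up
to an error of order $\sqrt{\ln k/k}$ that is uniform in $n$. Here $D(\kappa)$
is the largest difference between the means of two Bernoulli distributions
whose relative entropy is at most $\kappa$. Hence every fixed share strictly
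between one half and one requires a logarithmic number of bids, and we
determine the leading constant. The same formula gives the largest factor by
which adjusting prices after entry can reduce worst-case regret.
\end{abstract}

\section{Introduction}

A newcomer to a market usually has only a few plans in mind. She wants one
package of goods, or failing that another, and she is willing to pay a stated
amount for each. When goods are indivisible, even such a participant can make
it impossible to clear the market with item prices. How large can the failure
be, compared with the failure that an arbitrarily complicated newcomer could
cause?

For a fixed population, equilibrium exists under gross substitutes
\citep{KC1982,GS1999}, and \citet{BM1997} characterize existence in general
through a linear program. \citet{Yang2026} holds the incumbents fixed and lets
one entrant vary. Yang proves that equilibrium survives every entrant exactly
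when the incumbents' aggregate welfare valuation $v_N$ is additive, and that a
single canonical entrant tests this property. The canonical entrant bids on
every bundle the welfare that the incumbents would lose by giving it up. With
$n$ goods, she may need $2^n-1$ bids.

Yang mentions restricted entrants and approximate robustness as directions for
further work. Our question combines the two, with the number of bids as the
restriction. We measure the failure of equilibrium by the least total regret of
the agents, over all item prices and allocations. The \emph{exposure} $\Phi$ of
an incumbent economy is the largest failure that one entrant can force, and
$\Phi_k$ is the largest failure that an entrant with $k$ exclusive-or bids can
force. Let $R(n,k)$ be the infimum of $\Phi_k/\Phi$ over economies with $n$
goods and positive exposure. For all $n,k\ge2$, we prove
\[
\boxed{
R(n,k)=\frac{1}{1+D\bigl(\frac{\ln n}{k}\bigr)}
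+O\Bigl(\sqrt{\tfrac{\ln k}{k}}\Bigr),
}
\]
with an absolute implied constant. The function $D$ is defined by
\[
D(\kappa)=\max\Bigl\{s-t:\ s,t\in[0,1],\ \
s\ln\frac st+(1-s)\ln\frac{1-s}{1-t}\le\kappa\Bigr\}.
\]
It is the inverse of the tight form of Pinsker's inequality
\citep{Vajda1970,FHT2003}. For a fixed number of bids the limit is exact:
$\inf_nR(n,k)=1/2$ for every $k\ge2$. Thus two bids always reach half of the
exposure, while a million bids guarantee no larger share if the number of goods
is unrestricted. Two thirds of the exposure requires asymptotically about
$1.88\ln n$ bids.

The lower bounds come from keeping a few of the canonical entrant's bids. The
exposure is attained by a lottery over bundles that the incumbents use badly.
A small sample from this lottery has the wrong mean, and the entrant repairs
the mean with auxiliary bundles. We know nothing about the incumbents' values
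for these bundles, so estimating them directly loses a constant factor. We
therefore construct many entrants at once. A network flow arranges that each
auxiliary bundle counts once against one entrant and once in favor of another.
Its value then cancels from the average.

The upper bounds need only one incumbent. She uses one family of bundles badly
and another family well, and the two families have the same mean. However, any
lottery over $k$ bad bundles contains some good much more often than a given
lottery over the well-used bundles does. This mismatch limits what $k$ bids can
achieve.

The contribution has three parts. First, we identify one half as the exact
share available to entrants of bounded complexity. Second, we determine the
asymptotic trade-off above one half, with an error term of optimal uniform
order. Third, we obtain a sharp approximate form of Yang's theorem. If each
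two-bid entrant can be accommodated with total regret $\eps$, at prices chosen
for her, then one price vector accommodates all entrants with total regret
$2\eps$.

The closest quantitative results that we know concern sparse approximation of
lotteries \citep{Althofer1994,LY1994} and nearly additive set functions
\citep{KR1983,FFT2020,HK2026}. The former yield a share
$1-O(\sqrt{\ln n/k})$, which is uninformative when $k$ is a small multiple of
$\ln n$. The latter yield bounds independent of $n$, with large constants. We
borrow ideas from both, as described in Section~\ref{sec:existing}.

Section~\ref{sec:model} defines exposure, and Section~\ref{sec:prelim}
expresses it through prices and through lotteries. Section~\ref{sec:truncated}
constructs the entrants and the economies that resist them.
Section~\ref{sec:main} contains the main theorem. Its economic consequences are
in Section~\ref{sec:welfare}, the comparison with earlier work is in
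Section~\ref{sec:existing}, and Section~\ref{sec:conclusion} closes with open
questions.

\section{Model and entry with few bids}
\label{sec:model}

We use the model of \citet{Yang2026}. There is one unit of each good in a set
$A$, where $n=|A|\ge2$. A \emph{valuation} is a function $v:2^A\to\R_+$ that is
monotone under inclusion and satisfies $v(\varnothing)=0$. An incumbent economy
$\M$ consists of a finite nonempty set $N$ of agents with valuations $v_i$.
Utility is quasilinear, prices are vectors $p\in\R^A$, and
$p(B)=\sum_{a\in B}p_a$. An allocation partitions $A$ among the agents, some of
whom may receive nothing.

The \emph{aggregate welfare valuation} $v_N(S)$ is the maximum of
$\sum_iv_i(S_i)$ over partitions $(S_i)_{i\in N}$ of $S$. After an agent with
valuation $w$ enters, maximal welfare is
\[
W(w):=\max_{S\subseteq A}\{v_N(S)+w(A\setminus S)\}.
\]
Write $V_i(p):=\max_B\{v_i(B)-p(B)\}$, and define $V_w(p)$ in the same way. The
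\emph{regret} of agent $i$ when she is assigned $B$ is
$V_i(p)-v_i(B)+p(B)$. Summing over all agents, including the entrant, and
minimizing over allocations gives
\[
\Gamma(p,w):=\sum_{i\in N}V_i(p)+V_w(p)+p(A)-W(w).
\]
The \emph{equilibrium gap} is
\[
\Gamma(w):=\min_{p\in\R^A}\Gamma(p,w).
\]
The minimum is attained, because $\Gamma(\cdot,w)$ is a nonnegative maximum of
finitely many affine functions. The gap is zero exactly when the enlarged
economy has a competitive equilibrium. In general it is the least total subsidy
that makes all agents willing to accept their assignments. In electricity
markets this quantity is called the minimum uplift \citep{GHP2007}.

A \emph{bid} is a pair $(T,b)$ with $\varnothing\ne T\subseteq A$ and $b\ge0$.
A \emph{$k$-bid entrant} has at most $k$ bids $(T_j,b_j)$ and the valuation
\[
w(B)=\max\bigl(\{0\}\cup\{b_j:T_j\subseteq B\}\bigr).
\]
This is the exclusive-or bidding language \citep{Nisan2000}. Every valuation
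can be expressed in it with $2^n-1$ bids.

\begin{definition}[Exposure]
The \emph{exposure} $\Phi(\M)$ is the supremum of $\Gamma(w)$ over all
valuations $w$. The \emph{$k$-bid exposure} $\Phi_k(\M)$ is the supremum over
$k$-bid entrants. The \emph{guaranteed share} is
\[
R(n,k):=\inf\Bigl\{\frac{\Phi_k(\M)}{\Phi(\M)}:
\M\text{ has $n$ goods and }\Phi(\M)>0\Bigr\}.
\]
\end{definition}

We drop the argument $\M$ when it is clear. The norm $\|\cdot\|$ is the maximum
norm on $\R^A$, and $\one$ is the vector of ones. All constants implied by
$O(\cdot)$ are absolute.

\section{Two preliminary observations on exposure}
\label{sec:prelim}

Yang's canonical entrant has the valuation
\[
w^{\M}(B):=v_N(A)-v_N(A\setminus B).
\]
For a family $\cS$ of bundles, the \emph{truncated entrant} $w_{\cS}$ places
only the bids
\[
\bigl(A\setminus S,\ v_N(A)-v_N(S)\bigr),\qquad S\in\cS\setminus\{A\}.
\]
Since $w^{\M}$ is monotone, $w_{\cS}\le w^{\M}$. It follows that
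\begin{equation}
\label{eq:trunc}
W(w_{\cS})=v_N(A)=v_N(S)+w_{\cS}(A\setminus S)
\qquad\text{for every }S\in\cS\cup\{A\}.
\end{equation}
The first observation is that the canonical entrant maximizes regret at every
price vector.

\begin{lemma}[Exposure through prices]
\label{lem:prices}
Let
\[
\Psi(p):=\sum_{i\in N}V_i(p)+\max_{S\subseteq A}\{p(S)-v_N(S)\}.
\]
For every $p$ and $w$, we have $\Gamma(p,w)\le\Psi(p)$. Equality holds for
$w^{\M}$, and also for some one-bid entrant depending on $p$. In particular,
$\Phi=\Gamma(w^{\M})=\min_p\Psi(p)$.
\end{lemma}

\begin{proof}
We have
\[
V_w(p)+p(A)-W(w)=\max_S\{p(S)+w(A\setminus S)-W(w)\},
\]
and $w(A\setminus S)-W(w)\le-v_N(S)$ for every $S$. For $w^{\M}$ the last
inequality is an equality at every $S$. By \eqref{eq:trunc}, it is an equality
at $S$ for $w_{\{S\}}$, and we may take $S$ to maximize $p(S)-v_N(S)$.
\end{proof}

A \emph{lottery} is a probability distribution $\lambda$ on $2^A$. Its
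\emph{mean} $\bar\lambda\in[0,1]^A$ lists the probability of each good. We
write $[S]$ for the lottery concentrated on $S$. A lottery is
\emph{$k$-sparse} if its support contains at most $k$ bundles other than $A$.

For $y\in[0,1]^A$, the incumbents' \emph{fractional welfare} is
\[
f(y):=\max\Bigl\{\sum_{i\in N}\E_{\nu_i}v_i:
\ \nu_i\text{ are lotteries with }\sum_{i\in N}\bar\nu_i=y\Bigr\}.
\]
As the value of a linear program, $f$ is concave and continuous. It is also
nondecreasing: any one incumbent lacks good $a$ with probability at least
$1-y_a$, and she can be given $a$ on part of that event. Drawing $S$ from
$\lambda$ and dividing it efficiently shows that
\begin{equation}
\label{eq:Delta}
\Delta(\lambda):=f(\bar\lambda)-\E_\lambda v_N\ge0.
\end{equation}

The second observation turns the number of bids into the size of a support. It
rests on the linear program of \citet{BM1997}.

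\begin{lemma}[Exposure through lotteries]
\label{lem:lotteries}
For every $k\ge1$,
\[
\Phi=\max_\lambda\Delta(\lambda),
\qquad
\Phi_k=\max_{\lambda\ k\text{-sparse}}\Delta(\lambda).
\]
Moreover, $\Gamma(w_{\cS})\ge\Delta(\lambda)$ whenever $\lambda$ is supported
on $\cS\cup\{A\}$.
\end{lemma}

\begin{proof}
By linear-programming duality, $\Gamma(w)+W(w)$ is the largest total expected
value of lotteries, one for each incumbent and one for the entrant, whose means
sum to $\one$. Let $\lambda$ be the distribution of the complement of the
entrant's bundle. Then
\begin{equation}
\label{eq:dual}
\Gamma(w)=\max_\lambda
\bigl\{f(\bar\lambda)+\E_{S\sim\lambda}\,w(A\setminus S)-W(w)\bigr\}.
\end{equation}
The expression in braces is at most $\Delta(\lambda)$. By \eqref{eq:trunc}, it
equals $\Delta(\lambda)$ if $w=w_{\cS}$ and $\lambda$ is supported on
$\cS\cup\{A\}$.

It remains to show that, for a $k$-bid entrant, some $k$-sparse lottery attains
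the maximum in \eqref{eq:dual}. For each $S$, choose $T\subseteq A\setminus S$
with $w(T)=w(A\setminus S)$, where $T$ is empty or is the bundle of a bid.
Replace $S$ by the larger set $A\setminus T$. The resulting lottery is
$k$-sparse, the entrant's expected value is unchanged, and $f$ does not
decrease.
\end{proof}

\begin{example}[One bid may achieve nothing]
\label{ex:one}
Let a single incumbent value $A$ at $1$ and every other bundle at $0$. Then
$f(y)=\min_ay_a$. Put $\ell=\min\{k,n\}$. If a $k$-sparse lottery gives
probability $\gamma$ to $A$, some good is missing with probability at least
$(1-\gamma)/\ell$. Hence $\Delta\le(1-\gamma)(1-1/\ell)$. The uniform lottery
on $\ell$ bundles of the form $A\setminus\{a\}$ attains $1-1/\ell$. Therefore
$\Phi_k=1-1/\min\{k,n\}$. In particular, $\Phi_1=0<\Phi$.
\end{example}

\section{The truncated welfare-loss entrant}
\label{sec:truncated}

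We now choose which of the canonical bids to keep. Two are enough for half of
the exposure.

\begin{proposition}[Two-bid test]
\label{prop:two}
In every economy there is a bundle $S$ such that the entrant
$w_{\{S,A\setminus S\}}$ has equilibrium gap at least $\Phi/2$.
\end{proposition}

\begin{proof}
Let $\mu$ maximize $\Delta$, and put $x=\bar\mu$. The complement of a bundle
drawn from $\mu$ has mean $\one-x$. By concavity and \eqref{eq:Delta},
\[
f(\tfrac12\one)\ge\tfrac12f(x)+\tfrac12f(\one-x)
\ge\tfrac12f(x)+\tfrac12\E_{S\sim\mu}\,v_N(A\setminus S).
\]
Each lottery $\lambda_S=\frac12[S]+\frac12[A\setminus S]$ has mean
$\frac12\one$. Thus
\[
\E_{S\sim\mu}\,\Delta(\lambda_S)
=f(\tfrac12\one)-\tfrac12\E_\mu v_N-\tfrac12\E_{S\sim\mu}\,v_N(A\setminus S)
\ge\tfrac12\Delta(\mu).
\]
Some $S$ therefore has $\Delta(\lambda_S)\ge\Phi/2$, and
Lemma~\ref{lem:lotteries} applies.
\end{proof}

In this proof the complements are auxiliary bundles. Their values cancel, but
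they take up half of the probability. To go beyond one half, we need auxiliary
bundles that cancel while taking up less. The next lemma supplies them.

\begin{lemma}[Balancing]
\label{lem:balance}
Let $r\ge2$ be an integer and $\Omega=\{1,\dots,r\}^2$. Suppose that vectors
$e_\omega\in\R^A$, $\omega\in\Omega$, sum to zero and satisfy
\begin{equation}
\label{eq:cut}
\Bigl\|\frac1{|U|}\sum_{\omega\in U}e_\omega\Bigr\|
\le\max\Bigl\{1-\frac{|U|}{r},\frac14\Bigr\}
\qquad\text{for all }U\subseteq\Omega\text{ with }1\le|U|\le r^2/2.
\end{equation}
Then there are lotteries $\eta_\omega$ and $\zeta_\omega$, each supported on at
most $r$ bundles, such that
\[
\sum_{\omega}\eta_\omega=\sum_{\omega}\zeta_\omega
\qquad\text{and}\qquad
\|\bar\zeta_\omega-\bar\eta_\omega-e_\omega\|\le\frac1r
\quad\text{for every }\omega.
\]
\end{lemma}

\begin{proof}
Consider the de Bruijn graph on $\Omega$, with an arc $(i,j)\to(j,l)$ for all
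$i,j,l$. Every node has $r$ outgoing and $r$ incoming arcs, where a loop counts
as both. Hence equally many arcs enter and leave any set $U$. Call this number
$c(U)$, so that $c(U)=c(\Omega\setminus U)$.

Let $u=|U|\le r^2/2$. Each node has $r$ distinct successors, so
$c(U)\ge u(r-u)$. Next, if $(i,j)\in U$ and $(i',j')\notin U$, then the walk
\[
(i,j)\to(j,i')\to(i',j')
\]
uses an arc leaving $U$. Each arc lies on at most $2r$ walks of length two.
Hence $2r\,c(U)\ge u(r^2-u)$, and $c(U)\ge ur/4$. These two bounds and
\eqref{eq:cut} give
\begin{equation}
\label{eq:gale}
r\Bigl\|\sum_{\omega\in U}e_\omega\Bigr\|\le c(U).
\end{equation}
Because the $e_\omega$ sum to zero, passing to complements extends
\eqref{eq:gale} to every $U\subseteq\Omega$.

We use the theorem of \citet{Gale1957} in the following form. Given real node
demands that sum to zero, there is a flow with values in $[0,1]$ whose net
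inflows equal the demands, provided that the total demand of each set of nodes
is at most the number of arcs entering it. Fix a good $a$. By \eqref{eq:gale},
there is such a flow with net inflow $re_\omega(a)$ at each $\omega$. Thus the
polytope of flows with values in $[0,1]$ and net inflows between
$\lfloor re_\omega(a)\rfloor$ and $\lceil re_\omega(a)\rceil$ is nonempty. The
incidence matrix of a directed graph is totally unimodular, so this polytope
has an integer point \citep{HK1956}. Choose one for each good.

Label each arc with the bundle of goods whose chosen flow on that arc is $1$.
Let $\eta_\omega$ be the distribution of the label of a uniformly random
outgoing arc at $\omega$, and define $\zeta_\omega$ likewise with incoming
arcs. Then $r(\bar\zeta_\omega(a)-\bar\eta_\omega(a))$ is the net inflow of
good $a$, which is within $1$ of $re_\omega(a)$. Every arc has one tail and one
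head, so $\sum_\omega\eta_\omega=\sum_\omega\zeta_\omega$.
\end{proof}

The identity $\sum_\omega\eta_\omega=\sum_\omega\zeta_\omega$ is an equality of
measures on bundles. The auxiliary values therefore cancel whatever the
incumbents' valuations are.

\begin{proposition}[Many-bid test]
\label{prop:many}
Suppose that $\Phi>0$. Let $\mu$ maximize $\Delta$, and put $x=\bar\mu$. Let
$r\ge2$ and $h\ge1$ be integers, and let $d>0$. For each
$\omega\in\Omega=\{1,\dots,r\}^2$, let $\mu_\omega$ be a lottery on at most $h$
bundles from the support of $\mu$. Write $x_U$ for the average of
$\bar\mu_\omega$ over $\omega\in U$. If
\begin{equation}
\label{eq:hyp}
\|x_U-x_\Omega\|\le d\max\Bigl\{1-\frac{|U|}{r},\frac14\Bigr\}
\qquad\text{whenever }1\le|U|\le r^2/2,
\end{equation}
then
\[
\frac{\Phi_{h+r+1}}{\Phi}\ge\frac1{1+d}-4\eps,
\qquad\text{where }\eps:=\|x_\Omega-x\|+\frac1r.
\]
\end{proposition}

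\begin{proof}
We first normalize. Let $q$ minimize $\Psi$, put
$c_0=\max_S\{q(S)-v_N(S)\}$, and define
\[
g(S):=\frac{v_N(S)-q(S)+c_0}{\Phi},
\qquad
G(y):=\frac{f(y)-q\cdot y+c_0}{\Phi}.
\]
The function $G$ is concave. The definition of $f$ and Lemma~\ref{lem:prices}
give $f(y)-q\cdot y\le\sum_iV_i(q)=\Phi-c_0$. Together with \eqref{eq:Delta},
this shows that every lottery $\lambda$ satisfies
\begin{equation}
\label{eq:norm}
0\le\E_\lambda g\le G(\bar\lambda)\le1,
\qquad
G(\bar\lambda)-\E_\lambda g=\Delta(\lambda)/\Phi.
\end{equation}
In particular, $g$ and $G$ take values in $[0,1]$. Since $\Delta(\mu)=\Phi$, we
have $G(x)=1$, and $g$ vanishes on the support of $\mu$.

Apply Lemma~\ref{lem:balance} to $e_\omega=(\bar\mu_\omega-x_\Omega)/d$, and
set
\[
\lambda_\omega:=\frac{\mu_\omega+d\,\eta_\omega}{1+d},
\qquad
y_\omega:=\frac{x+d\,\bar\zeta_\omega}{1+d}.
\]
By concavity and \eqref{eq:norm},
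\[
G(y_\omega)-\E_{\lambda_\omega}g
\ge\frac{1+d\,(\E_{\zeta_\omega}g-\E_{\eta_\omega}g)}{1+d}.
\]
The terms $\E_{\zeta_\omega}g-\E_{\eta_\omega}g$ sum to zero over $\omega$. We
may therefore fix $\omega$ with
\begin{equation}
\label{eq:good}
G(y_\omega)-\E_{\lambda_\omega}g\ge\frac1{1+d}.
\end{equation}

It remains to correct the difference between $y_\omega$ and
$\bar\lambda_\omega$. We have
\[
(1+d)(\bar\lambda_\omega-y_\omega)
=(x_\Omega-x)+d\,(e_\omega+\bar\eta_\omega-\bar\zeta_\omega),
\]
so $\|\bar\lambda_\omega-y_\omega\|\le\eps$. The lottery
\[
\lambda':=\frac{\lambda_\omega+\eps[\varnothing]+\eps[A]}{1+2\eps}
\]
is $(h+r+1)$-sparse. Its mean is $(y_\omega+2\eps z)/(1+2\eps)$, where
\[
z=\tfrac12\one+\frac{\bar\lambda_\omega-y_\omega}{2\eps}\in[0,1]^A.
\]
Using Lemma~\ref{lem:lotteries}, concavity, $G(z)\ge0$ and $g\le1$, we obtain
\[
(1+2\eps)\frac{\Phi_{h+r+1}}{\Phi}
\ge(1+2\eps)\bigl(G(\bar\lambda')-\E_{\lambda'}g\bigr)
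\ge G(y_\omega)-\E_{\lambda_\omega}g-2\eps.
\]
The claim follows from \eqref{eq:good} and $\Phi_{h+r+1}\le\Phi$.
\end{proof}

The last proposition constructs economies in which no choice of $k$ bids does
well. We write $\Z_m$ for the integers modulo $m$.

\begin{proposition}[Resistant economies]
\label{prop:hard}
Let $0\le t<s\le1$, and let $\cJ$ be a family of subsets of $\Z_m$ such that
\begin{enumerate}
\item[(a)] $|J|\le tm$ for every $J\in\cJ$;
\item[(b)] every probability distribution $\pi$ on $\Z_m$ supported on at most
$k$ points has $\pi(J)\ge s$ for some $J\in\cJ$.
\end{enumerate}
For every $n\ge m|\cJ|$, there is an economy with one incumbent and $n$ goods
in which
\[
\Phi=1\qquad\text{and}\qquad\Phi_k\le\frac1{1+s-t}.
\]
\end{proposition}

\begin{proof}
Let $A$ be a set of $n$ goods that contains $\cJ\times\Z_m$. For $j\in\Z_m$,
define a \emph{low} bundle and a \emph{high} bundle by
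\[
B_j^-:=\{(J,z):j\in J\},
\qquad
B_j^+:=\{(J,z):j+z\in J\}.
\]
We claim that, for every $k$-sparse lottery $\lambda^-$ on low bundles and
every lottery $\nu^+$ on high bundles, some good $a$ satisfies
\begin{equation}
\label{eq:sep}
\bar\lambda^-(a)\ge s
\qquad\text{and}\qquad
\bar\nu^+(a)\le t.
\end{equation}
Mixing a lottery with $[A]$ only raises its mean, so we may assume that
$\lambda^-$ is supported on at most $k$ bundles. Choosing one index for each
bundle represents $\lambda^-$ and $\nu^+$ by distributions $\pi^-$ and $\pi^+$
on $\Z_m$. By (b), some $J\in\cJ$ has $\pi^-(J)\ge s$. Every good $(J,z)$ then
satisfies the first inequality. The average of
$\bar\nu^+(J,z)=\pi^+(J-z)$ over $z\in\Z_m$ is $|J|/m\le t$, so one of these
goods also satisfies the second. This proves the claim. Applied to point
masses, it shows that no bundle is both low and high.

Put $c=s/(1+s-t)\in(0,1)$. Let $g$ equal $0$ on low bundles, $1$ on high
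bundles, and $c$ on all other bundles. The incumbent's valuation is
\[
v(B):=|B|+g(B)-g(\varnothing).
\]
It is monotone because $0\le g\le1$. With one incumbent,
\[
\Delta(\lambda)=\max\{\E_\nu g-\E_\lambda g:\bar\nu=\bar\lambda\}\le1.
\]
For uniform $j\in\Z_m$, both $B_j^-$ and $B_j^+$ contain the good $(J,z)$ with
probability $|J|/m$, and neither contains a good outside $\cJ\times\Z_m$. These
two lotteries have the same mean, so $\Phi=1$.

Now let $\lambda$ be $k$-sparse and let $\bar\nu=\bar\lambda$. Let $\alpha$ be
the probability of a low bundle under $\lambda$, and $\beta$ the probability of
a high bundle under $\nu$. If both are positive, apply \eqref{eq:sep} to the
two conditional lotteries. For the resulting good $a$,
\[
\alpha s\le\bar\lambda(a)=\bar\nu(a)\le\beta t+1-\beta.
\]
Thus $\alpha s+\beta(1-t)\le1$. This inequality is immediate if $\alpha$ or
$\beta$ is zero. Consequently,
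\[
\E_\nu g-\E_\lambda g
\le\bigl(c+\beta(1-c)\bigr)-c(1-\alpha)
=\frac{\alpha s+\beta(1-t)}{1+s-t}
\le\frac1{1+s-t}.
\]
Lemma~\ref{lem:lotteries} completes the proof.
\end{proof}

\section{The guaranteed share of exposure}
\label{sec:main}

For $s,t\in[0,1]$ and $\kappa\ge0$, let
\[
\kl(s\|t):=s\ln\frac st+(1-s)\ln\frac{1-s}{1-t},
\qquad
D(\kappa):=\max\{s-t:\kl(s\|t)\le\kappa\}.
\]
As usual, a term with zero coefficient is $0$, and any other term with zero
denominator is $+\infty$. The function $\kl$ is jointly convex and lower
semicontinuous. Hence the maximum is attained, and $D$ is concave and
nondecreasing, with $D(0)=0$ and $D<1$. Since $\kl(s\|t)=\kl(1-s\|1-t)$, the
inequality $\kl(s\|t)\le\kappa$ implies $|s-t|\le D(\kappa)$.

We need three elementary estimates:
\begin{equation}
\label{eq:D1}
D(\kappa)\le\sqrt{\kappa/2},
\qquad
D(\kappa)\ge\tfrac12\min\{1,\sqrt\kappa\},
\qquad
D(\kappa)\ge1-e^{-\kappa}.
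\end{equation}
The first is Pinsker's inequality. The second follows from
$\kl(s\|\frac12)\le4(s-\frac12)^2$, and the third from
$\kl(1\|t)=\ln(1/t)$. Concavity and $D(0)=0$ then give
\begin{equation}
\label{eq:D2}
D(\kappa+\xi)\le D(\kappa)+\sqrt{\xi/2},
\qquad
D(\gamma\kappa)\le\gamma D(\kappa)
\qquad(\xi\ge0,\ \gamma\ge1).
\end{equation}
Thus $D$ is continuous. It is concave and tends to $1$ without reaching it, so
it is a strictly increasing bijection from $[0,\infty)$ onto $[0,1)$. Its
inverse is Vajda's bound
\[
L(d):=\min_{0<t\le1-d}\kl(t+d\,\|\,t).
\]

\begin{theorem}[Guaranteed share]
\label{thm:main}
Let $n\ge2$.
\begin{enumerate}
\item[(i)] $R(n,1)=0$, and $R(n,k)\ge1/2$ for every $k\ge2$.
\item[(ii)] For every fixed $k\ge2$, $\lim_{n\to\infty}R(n,k)=1/2$.
\item[(iii)] There is an absolute constant $C$ such that, for all $n,k\ge2$,
\[
\left|R(n,k)-\frac1{1+D\bigl(\frac{\ln n}{k}\bigr)}\right|
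\le C\sqrt{\frac{\ln k}{k}}.
\]
\end{enumerate}
The same statements hold if the infimum defining $R(n,k)$ is restricted to
economies with one incumbent.
\end{theorem}

\begin{proof}
The lower bounds below apply to every economy, and the upper bounds use one
incumbent. This will prove the final sentence.

Part (i) follows from Example~\ref{ex:one} and Proposition~\ref{prop:two}.

For (ii), take $m>k$ and let $\cJ$ consist of all $k$-element subsets of
$\Z_m$. Proposition~\ref{prop:hard} applies with $s=1$ and $t=k/m$. It gives
$R(n,k)\le1/(2-k/m)$ for all $n\ge m\binom mk$. Since $m$ can be arbitrarily
large, (ii) follows from (i).

For (iii), put
\[
\kappa:=\frac{\ln n}{k},\qquad\tau:=\sqrt{\frac{\ln k}{k}}.
\]
Both quantities being compared lie in $[0,1]$. By enlarging $C$, we may assume
that $k$ exceeds any given absolute constant.

\medskip\noindent\emph{Lower bound.}
If $\kappa\ge\ln k$, then $D(\kappa)\ge1-1/k$ by \eqref{eq:D1}, and the bound
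follows from (i). Assume that $\kappa<\ln k$, and set
\[
r:=\bigl\lceil\sqrt{k\ln k}\,\bigr\rceil,
\qquad
h:=k-r-1,
\qquad
\kappa_1:=\frac{\ln n}{h}.
\]
For large $k$ we have $h\ge k/2$, so $\kappa_1\le2\ln k$. Also
$k/h=1+O(\tau)$, so \eqref{eq:D2} gives $D(\kappa_1)\le D(\kappa)+O(\tau)$.

Fix an economy with $\Phi>0$, and let $\mu$, $x$ and $\Omega$ be as in
Proposition~\ref{prop:many}. For each $\omega\in\Omega$, let $\mu_\omega$ be
the empirical distribution of $h$ draws from $\mu$, with all draws independent.
If $|U|=u\ge1$, then $x_U(a)$ is the average of $uh$ independent Bernoulli
variables with mean $x(a)$. The Chernoff--Hoeffding bound
\citep[Theorem~1]{Hoeffding1963}, applied to both tails, states that
\[
\Pr\bigl[\kl(x_U(a)\|x(a))>\xi\bigr]\le2e^{-uh\xi}.
\]
For $\xi=\kappa_1/u+\ln(4r^2)/h$, the right-hand side is $2n^{-1}(4r^2)^{-u}$.
There are $n$ goods and at most $r^{2u}$ sets of size $u$. The probability that
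any of these events occurs is therefore at most
$\sum_{u\ge1}2\cdot4^{-u}=2/3$. Fix an outcome in which none occurs. By
\eqref{eq:D2},
\[
\|x_U-x\|\le D\Bigl(\frac{\kappa_1}{|U|}\Bigr)+\sqrt{\frac{\ln(4r^2)}{2h}}
\qquad\text{for every nonempty }U\subseteq\Omega.
\]
Let
\[
\sigma:=\sqrt{\frac{\kappa_1}{2r^2}}+\sqrt{\frac{\ln(4r^2)}{2h}}=O(\tau).
\]
Taking $U=\Omega$ and then using the triangle inequality, we get
\begin{equation}
\label{eq:sample}
\|x_\Omega-x\|\le\sigma,
\qquad
\|x_U-x_\Omega\|\le D\bigl(\kappa_1/|U|\bigr)+2\sigma.
\end{equation}

Put $u_0:=32\max\{1,\kappa_1\}$. Then $u_0/r\le64\tau<1/2$ for large $k$.
Define
\[
d:=\frac{D(\kappa_1)+8\sigma}{1-u_0/r}\le D(\kappa)+O(\tau).
\]
We verify \eqref{eq:hyp}. If $|U|\le u_0$, then \eqref{eq:sample} gives
\[
\|x_U-x_\Omega\|\le D(\kappa_1)+2\sigma\le d\,(1-u_0/r)\le d\,(1-|U|/r).
\]
If $|U|>u_0$, then \eqref{eq:D1} gives
\[
D\bigl(\kappa_1/|U|\bigr)\le\sqrt{\frac{\kappa_1}{2u_0}}
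=\tfrac18\min\{1,\sqrt{\kappa_1}\}\le\tfrac14D(\kappa_1),
\]
and hence $\|x_U-x_\Omega\|\le d/4$. Since $h+r+1=k$,
Proposition~\ref{prop:many} yields
\[
\frac{\Phi_k}{\Phi}\ge\frac1{1+d}-4\Bigl(\sigma+\frac1r\Bigr)
\ge\frac1{1+D(\kappa)}-O(\tau).
\]

\medskip\noindent\emph{Upper bound.}
Let $\kappa_0:=\max\{0,\kappa-\ln(3k^7)/k\}$. By \eqref{eq:D2},
$D(\kappa_0)\ge D(\kappa)-O(\tau)$. If $D(\kappa_0)\le4/k$, then
$D(\kappa)=O(\tau)$, and the bound follows from $\Phi_k\le\Phi$ in the economy
of Example~\ref{ex:one}. Assume that $D(\kappa_0)>4/k$. Then $\kappa_0>0$, so
\[
n=3k^7e^{k\kappa_0}.
\]
Choose $s_0,t_0$ with $s_0-t_0=D(\kappa_0)$ and $\kl(s_0\|t_0)\le\kappa_0$.
Necessarily $0<t_0<1$. Put
\[
m:=k^2,\qquad b:=\lfloor ks_0\rfloor,\qquad
s:=s_0-\frac2k,\qquad t:=t_0+\frac2k.
\]
Then $0\le t<s\le1$. Moreover $t_0\le b/k\le s_0$, and so
$\kl(b/k\,\|\,t_0)\le\kappa_0$. We construct a family $\cJ$ for
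Proposition~\ref{prop:hard} at random.

Call a distribution on $\Z_m$ a \emph{grid distribution} if it is supported on
at most $k$ points and its probabilities are multiples of $k^{-2}$. Each is the
empirical distribution of a sequence of $k^2$ points, so their number is at
most $m^{k^2}=e^{2k^2\ln k}<e^{k^3}$. Say that $J\subseteq\Z_m$ \emph{serves} a
grid distribution $\pi$ if $|J|\le tm$ and $\pi(J)\ge b/k$.

Let $J$ contain each point of $\Z_m$ independently with probability $t_0$. Fix
a grid distribution $\pi$ and a $k$-element set $K$ containing its support. We
bound the probability that $J$ serves $\pi$ in three steps.

First, $b$ is a most likely value of a binomial variable with parameters $k$
and $b/k$, so it has probability at least $1/(k+1)$. Changing the success
probability to $t_0$ multiplies this probability by $e^{-k\kl(b/k\|t_0)}$.
Hence
\[
\Pr\bigl[|J\cap K|=b\bigr]\ge\frac{e^{-k\kappa_0}}{k+1}.
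\]

Second, conditional on this event, $J\cap K$ is a uniform $b$-element subset of
$K$. Arrange $K$ in a cycle. The $k$ rotations of any such subset have average
$\pi$-mass $b/k$, so at least one has mass at least $b/k$. Rotations preserve
the uniform distribution. Thus $\pi(J)\ge b/k$ with conditional probability at
least $1/k$.

Third, $|J\setminus K|$ is independent of $J\cap K$, with mean at most $t_0m$
and variance at most $k^2/4$. By Chebyshev's inequality, it is at most $t_0m+k$
with probability at least $3/4$. In that case $|J|\le t_0m+2k=tm$.

It follows that $J$ serves $\pi$ with probability at least
\[
\frac{3e^{-k\kappa_0}}{4k(k+1)}\ge\frac{e^{-k\kappa_0}}{2k^2}.
\]
Draw $\lceil2k^5e^{k\kappa_0}\rceil$ independent copies of $J$. A given grid
distribution is served by none of them with probability at most $e^{-k^3}$. In
some outcome, therefore, every grid distribution is served. Let $\cJ$ consist
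of the sets in this outcome that have size at most $tm$. Then (a) holds, and
$m|\cJ|\le3k^7e^{k\kappa_0}=n$.

To check (b), take any distribution $\pi$ supported on at most $k$ points.
Round its probabilities up or down to multiples of $k^{-2}$, keeping their sum
equal to $1$. This changes the mass of any set by at most $1/k$. A set
$J\in\cJ$ serving the rounded distribution has $\pi(J)\ge b/k-1/k\ge s$.
Proposition~\ref{prop:hard} now gives
\[
R(n,k)\le\frac1{1+D(\kappa_0)-4/k}\le\frac1{1+D(\kappa)}+O(\tau).
\qedhere
\]
\end{proof}

The error term in (iii) has the best possible order among bounds that depend
only on $k$. Indeed, by Carath\'eodory's theorem, a lottery maximizing $\Delta$
can be replaced by one with the same mean on at most $n+1$ bundles of its
support. The function $g$ in \eqref{eq:norm} vanishes on these bundles, so the
new lottery is also a maximizer. Hence $R(k-1,k)=1$ for $k\ge3$. By
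\eqref{eq:D1}, the main term at $n=k-1$ is at most
$1-\frac14\sqrt{\ln(k-1)/k}$.

Inverting the formula gives the number of bids needed for a prescribed share.

\begin{corollary}[Number of bids]
\label{cor:bids}
Let $k^*(n,\theta)$ be the least $k$ with $R(n,k)\ge\theta$. If
$0<\theta\le1/2$, then $k^*(n,\theta)=2$ for every $n\ge2$. If $1/2<\theta<1$,
then
\[
\lim_{n\to\infty}\frac{k^*(n,\theta)}{\ln n}=\frac1{L(1/\theta-1)}.
\]
\end{corollary}

\begin{proof}
The first statement is Theorem~\ref{thm:main}(i). For fixed $\gamma>0$, part
(iii) shows that $R(n,\lceil\gamma\ln n\rceil)$ tends to $1/(1+D(1/\gamma))$.
This limit is strictly increasing in $\gamma$ and equals $\theta$ at
$\gamma=1/L(1/\theta-1)$. Since $R(n,k)$ is nondecreasing in $k$, the second
statement follows.
\end{proof}

For $\theta=2/3$, $3/4$ and $9/10$, the limits are approximately $1.88$, $4.38$
and $40.4$.

\section{Welfare interpretation}
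\label{sec:welfare}

We draw three conclusions about the use of item prices when entry is possible.

\subsection{Simple entrants certify approximate robustness}

Yang's theorem deduces one common price vector from the existence of
equilibrium prices for each entrant. The same deduction holds approximately,
and only two-bid entrants need to be checked.

\begin{corollary}[Approximately robust prices]
\label{cor:approx}
Suppose that $\Gamma(w)\le\eps$ for every two-bid entrant $w$. Then there is a
price vector $q$ such that
\[
\Gamma(q,w)\le2\eps\quad\text{for every valuation }w,
\qquad
|v_N(S)-q(S)|\le2\eps\quad\text{for every }S\subseteq A.
\]
In the first inequality, $2$ cannot be replaced by a smaller constant
independent of $n$, even if the hypothesis is imposed on all $k$-bid entrants
for an arbitrary fixed $k\ge2$.
\end{corollary}

\begin{proof}
Proposition~\ref{prop:two} gives $\Phi\le2\eps$. Let $q$ minimize $\Psi$. The
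first inequality is Lemma~\ref{lem:prices}. For the second, note that
\[
-\max_B\{q(B)-v_N(B)\}\le v_N(S)-q(S)\le\sum_iV_i(q).
\]
The interval between these bounds contains zero and has length $\Phi$.
Sharpness follows from Theorem~\ref{thm:main}(ii) with $\eps=\Phi_k$.
\end{proof}

At $\eps=0$ we recover aggregate additivity and the common equilibrium prices.
The economies that prove sharpness have one incumbent, so they have a
competitive equilibrium at zero prices before entry. Their entire gap is caused
by the entrant.

\subsection{The value of adjusting prices after entry}

Suppose that a market operator knows only that the entrant will have at most
$k$ bids. If prices can be chosen after the bids are seen, the worst-case
subsidy is $\Phi_k$. If prices must be posted beforehand,
Lemma~\ref{lem:prices} shows that it is $\Phi$, even for $k=1$. With $w$
ranging over $k$-bid entrants,
\[
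\max_w\min_p\Gamma(p,w)=\Phi_k,
\qquad
\min_p\max_w\Gamma(p,w)=\Phi.
\]
A limit on the number of bids therefore reduces the worst-case subsidy only if
prices can respond to the bids. Since $R(n,k)\ge1/2$ for $k\ge2$, taking
reciprocals in Theorem~\ref{thm:main} gives the size of this effect.

\begin{corollary}[Value of price flexibility]
Let $n,k\ge2$. Over economies with $n$ goods and positive exposure, the
supremum of the ratio of the worst-case subsidy under posted prices to that
under adjustable prices is
\[
1+D\Bigl(\frac{\ln n}{k}\Bigr)+O\Bigl(\sqrt{\tfrac{\ln k}{k}}\Bigr).
\]
This supremum never exceeds $2$, and it tends to $2$ as $n\to\infty$ with $k$
fixed.
\end{corollary}

\subsection{Aggregate welfare does not determine exposure}

Whether exposure is zero depends only on $v_N$. Its size depends also on how
the incumbents' demands overlap.

\begin{example}[Equal aggregate welfare and unequal exposure]
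\label{ex:fano}
Let the goods be the seven points of the Fano plane. For each of its seven
lines, one incumbent values every bundle containing that line at $1$ and every
other bundle at $0$. Any two lines meet, so $v_N(A)=1$. Each point lies on
three lines, so every incumbent can receive her line with probability $1/3$.
Hence $f(\one)\ge7/3$ and $\Phi\ge\Delta([A])\ge4/3$. If the seven incumbents
are replaced by one agent with valuation $v_N$, aggregate welfare is unchanged,
but exposure is at most $\Psi(0)=1$.
\end{example}

For this reason the proofs use the fractional welfare $f$ of the actual
population. Theorem~\ref{thm:main} shows that the asymptotic guaranteed share
is nevertheless the same for one incumbent as for arbitrarily many.

\section{Relation to existing approximation results}
\label{sec:existing}

The model, the canonical entrant and the case of zero exposure are due to
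\citet{Yang2026}. Lemmas~\ref{lem:prices} and~\ref{lem:lotteries} combine that
entrant with standard duality. Two other literatures bear on the quantitative
results.

\subsection{Sparse approximation of lotteries}

\citet{Althofer1994} and \citet{LY1994} show by sampling that a convex
combination of vectors in $[0,1]^n$ can be approximated within
$O(\sqrt{\ln n/k})$ in the maximum norm by an average of $k$ of them. Combined
with the last step in the proof of Proposition~\ref{prop:many}, this gives
$R(n,k)\ge1-O(\sqrt{\ln n/k})$. The sufficiency of logarithmically many bids
for a fixed share below one is thus a consequence of their method.

That argument charges the worst possible value to every bundle used to correct
the sample. Lemma~\ref{lem:balance} makes these values cancel, so the
correction costs only the probability that it takes up.
Proposition~\ref{prop:hard} shows that this remaining cost cannot be avoided,
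even by an entrant who bids on bundles unrelated to the optimal lottery. The
two steps together produce the matching constants in
Corollary~\ref{cor:bids}.

\subsection{Nearly additive set functions}

\citet{KR1983} prove that a normalized set function that is additive on
disjoint pairs up to an error $\delta$ lies within $K\delta$ of an additive
function, for an absolute constant $K$. \citet{HK2026} obtain $K<18.71$, and
\citet{FFT2020} study versions for approximately modular functions. If
$\Phi_2\le\eps$, then comparing the lotteries $\frac12[S]+\frac12[T]$ and
$\frac12[S\cup T]+\frac12[S\cap T]$, which have the same mean, gives
\[
|v_N(S)+v_N(T)-v_N(S\cup T)-v_N(S\cap T)|\le2\eps.
\]
The bound of Ho and Kania then places $v_N$ within $37.42\,\eps$ of an additive
function. Corollary~\ref{cor:approx} gives $2\eps$, and it also controls the
total regret of all agents. Our hypothesis is stronger than approximate
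modularity, so we claim no new bound on the Kalton--Roberts constant.

Several of our devices have precedents in this literature. Pairs of extremal
lotteries with equal means appear in \citet{CDDK2015}. Families of complements
are used by \citet{FFT2020} and \citet{HK2026}, and the former also build
lower-bound examples from families of sets with extreme values. Labeling the
edges of an expanding graph with sets, one element at a time, goes back to
\citet{KR1983}, who use matchings. Lemma~\ref{lem:balance} replaces the
matchings by flows, which allows it to correct sampling errors of both signs
with almost no loss.

\section{Conclusion}
\label{sec:conclusion}

The canonical welfare-loss entrant forces the largest possible equilibrium gap,
but few of her bids are needed for most of that effect. Two suffice for one
half. Any larger fixed share below one requires, in the worst case, a number of
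bids proportional to the logarithm of the number of goods, and Vajda's bound
gives the constant of proportionality. The same trade-off measures the benefit
of setting prices after entry.

Two questions remain. For fixed $k$, we have not determined the rate at which
$R(n,k)$ approaches one half. Also, the resistant economies mix substitutes and
complements in an irregular way. It would be useful to know the guaranteed
share when the incumbents come from a structured class, such as the subadditive
valuations.

\end{document}
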